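\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Termination of the Majorized Semi-proximal Alternating Coordinate Method Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majorized semi-proximal alternating coordinate method (mspACM) of Dai, Wang and Zhang solves some convex-concave minimax problems and fails on others. We ask whether the two cases can be told apart from the data, and prove that they cannot. To every Turing machine we assign a strongly convex-concave quadratic problem on a compact box of fixed dimension. If the machine halts, mspACM converges linearly to the saddle point. Otherwise it stays at distance at least one from that point forever. The outcome is the same for all starting points in one sixteenth of the feasible set. The Lipschitz constant can be arbitrarily small, and the parameters can satisfy all the conditions proposed for the method. Hence termination is undecidable, and the length of a terminating run has no computable bound. Part of the construction applies to the extragradient method and to projected gradient descent-ascent: even along runs that converge at a known linear rate, it is undecidable whether a given variable ever leaves its bound.
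\vskip 6pt \noindent \textbf{Key words}: minimax optimization, majorization, semi-proximal term, extragradient method, undecidability, active constraints.
\vskip 6pt \noindent \textbf{AMS subject classification}: 90C47, 90C60, 03D35
\end{abstract}

\section{Problem setting}

Let $X,Y\subset\Re^N$ be boxes, that is, products of closed intervals, and let $K$ be a quadratic function that is strongly convex in $x$ and strongly concave in $y$. This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in X}\max_{y\in Y}K(x,y).
\end{equation}
Put $z=(x,y)$, $Z=X\times Y$ and $F=({\rm D}_xK,-{\rm D}_yK)$, and let $\eta_0$ be a Lipschitz constant of $F$. The unique saddle point is the zero of the residual $R(z)=z-\Pi_Z(z-F(z))$, where $\Pi_Z$ is the Euclidean projection.

Dai, Wang and Zhang \cite{DWZ} introduced mspACM for a class of nonsmooth minimax problems containing (\ref{P}). Its parameters are a number $\sigma>0$, a majorization operator $\widehat\Sigma$ and a semi-proximal operator $\Theta$. On (\ref{P}) one iteration reads
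$$
\begin{array}{ll}
z^{k+1/2}&=\arg\min\limits_{z\in Z}\ \sigma\langle F(z^k),z\rangle+\frac\sigma2\|z-z^k\|^2_{\widehat\Sigma}+\frac12\|z-z^k\|^2_\Theta,\\[8pt]
z^{k+1}&=\arg\min\limits_{z\in Z}\ \sigma\langle F(z^{k+1/2}),z\rangle+\frac\sigma2\|z-z^{k+1/2}\|^2_{\widehat\Sigma}+\frac12\|z-z^k\|^2_\Theta.
\end{array}
$$
We need only the simplest operators, $\widehat\Sigma=\hat sI$ and $\Theta=\tau I$. Throughout, $\sigma>0$ and $\hat s,\tau\ge0$ are rational, $\hat s+\tau>0$, and
$$
\gamma=\frac{\sigma}{\sigma\hat s+\tau},\qquad \theta=\frac{\sigma\hat s}{\sigma\hat s+\tau}\in[0,1].
$$
With the residual as stopping test, the method takes the following form.

\begin{algorithm}\label{alg}{\rm (mspACM with scalar operators)}
\begin{description}
\item[Step 0.] Take $z^0\in Z$ and ${\rm tol}>0$, and put $k=0$.
\item[Step 1.] Stop if $\|R(z^k)\|\le{\rm tol}$.
\item[Step 2.] Compute
$$
z^{k+1/2}=\Pi_Z\big(z^k-\gamma F(z^k)\big),\qquad
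z^{k+1}=\Pi_Z\big((1-\theta)z^k+\theta z^{k+1/2}-\gamma F(z^{k+1/2})\big),
$$
increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

Statements about convergence refer to the sequence obtained without Step 1, and linear convergence means R-linear convergence. All arithmetic is exact.

\begin{example}
For $\hat s=0$ we have $\theta=0$, and Algorithm \ref{alg} is the extragradient method of Korpelevich \cite{Kor}. It converges linearly on (\ref{P}) whenever $\gamma\eta_0<1$; see \cite{Tseng}. For $\tau=0$ we have $\theta=1$, and one iteration consists of two steps of projected gradient descent-ascent.
\end{example}

\begin{example}\label{ex2}
Let $\sigma=1/20$, $\hat s=16$, $\tau=1$ and $\eta_0\le1$, so that $\theta=4/9$. These values satisfy conditions {\rm (3.16)} and {\rm (3.17)} of \cite{DWZ}, under which global and linear convergence are asserted there. Yet for the unconstrained function $\eta_0xy$, each iteration multiplies $\|z\|^2$ by
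$$
1+\big((1+\theta)^2-2\big)t^2+t^4>1,\qquad t=\gamma\eta_0,
$$
and the growth persists after adding a small multiple of $x^2-y^2$.\footnote{So Theorems 3.1 and 4.1 of \cite{DWZ} do not hold as stated. In (3.10) and (3.11) of that paper, its Lemma 2.3 yields the operator $\sigma\widehat\Sigma+\Theta$ rather than $\widehat\Sigma+\Theta$. We quote the arXiv text and make no claim about the hypotheses of the journal version \cite{DWZ2}.}
\end{example}

With such parameters the method succeeds on some instances and fails on others. One would therefore like a test which, given the problem and the starting point, says whether Algorithm \ref{alg} stops. We prove that no such test exists as soon as
\begin{equation}\label{thr}
\theta>\sqrt2-1,\qquad\mbox{equivalently}\qquad \tau<\sqrt2\,\sigma\hat s,
\end{equation}
however small $\eta_0$ is required to be. Example \ref{ex2} satisfies (\ref{thr}). For every $\theta\in[0,1]$, we also prove that one cannot decide whether the iterates ever leave a given face of $Z$.

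It has long been known that piecewise affine maps can compute. Koiran {\it et al.} \cite{KCG} simulated Turing machines by such maps in the plane, and Siegelmann and Sontag \cite{SS} did so by saturated linear maps. Blondel {\it et al.} \cite{BBKT} proved that stability of saturated linear systems is undecidable, and L\"ofberg \cite{Lof} recently carried this over to linear model predictive control. These results allow an arbitrary matrix. In our setting the matrix inside the projection is arbitrarily close to the identity and comes from a strongly convex-concave function. In particular there is only one equilibrium, so no information can be stored at rest.

For optimization algorithms, Fearnley and Savani \cite{FS} showed that it is PSPACE-complete to decide whether a given variable enters the basis under Dantzig's pivot rule. Chatziafratis {\it et al.} \cite{CRW} encoded polynomial-space computations in online gradient descent, where the objective changes from step to step. Andrade {\it et al.} \cite{AFP} proved that the continuous-time replicator dynamics of general matrix games is Turing complete. We know of no earlier undecidability result for a constant-step first-order method on a convex-concave problem. The difficulty here lies entirely in the algorithm: the saddle point of every instance below is the origin.

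Section 2 collects the building blocks. Section 3 shows how a linearly convergent run can simulate a counter machine. Section 4 uses the majorization term to turn the outcome of the simulation into success or failure of the method. Section 5 discusses the limits of the results.

\section{Preliminary}

By a \emph{system} $(G,q,C)$ we mean a rational square matrix, a rational vector and a box with rational or infinite endpoints. Its orbits are defined by
\begin{equation}\label{sys}
\begin{array}{ll}
w^{k+1/2}&=\Pi_C\big(w^k-(Gw^k+q)\big),\\[4pt]
w^{k+1}&=\Pi_C\big((1-\theta)w^k+\theta w^{k+1/2}-(Gw^{k+1/2}+q)\big).
\end{array}
\end{equation}
We call $(Gw+q)_i$ the \emph{field} of the $i$th coordinate, and we specify systems by listing their fields. The index $k$ is always an integer. The index $m$ runs over $0,\frac12,1,\dots$, and it \emph{belongs to iteration $k$} if $m\in\{k,k+\frac12\}$. A matrix $G$, symmetric or not, is called positive definite if $\langle Gw,w\rangle>0$ for $w\ne0$.

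The first lemma is a symmetrization of the kind used for self-dual programs; compare \cite{Cottle}.

\begin{lemma}\label{sym}
Let $G$ be positive definite, $0\in C$, and $\langle q,w\rangle\ge0$ on $C$. Put $G_s=(G+G^T)/2$, $G_a=(G-G^T)/2$, $X=Y=C$ and
$$
\gamma K(x,y)=\tfrac12x^TG_sx+x^TG_ay-\tfrac12y^TG_sy+q^T(x-y).
$$
This is a problem of the form (\ref{P}) with saddle point $0$ and Lipschitz constant $\|G\|/\gamma$. From $z^0=(w^0,w^0)$, Algorithm \ref{alg} generates $z^m=(w^m,w^m)$.
\end{lemma}
{\bf Proof}. We have $G_s\succ0$ and
\begin{equation}\label{F}
\gamma F(x,y)=(G_sx+G_ay+q,\ G_ax+G_sy+q).
\end{equation}
The linear part acts as $G$ on $\{x=y\}$ and as $G^T$ on $\{x=-y\}$. Moreover $\langle F(0),z\rangle\ge0$ on $Z$. All the assertions follow. \hfill$\Box$

\medskip
The next lemma lets one group of coordinates drive another with no reaction.

\begin{lemma}\label{scale}
Let $C$ be a product of copies of $\Re$ and $\Re_+$, and let $\Lambda$ be a positive diagonal matrix. Then $w\mapsto\Lambda w$ maps the orbits of $(G,q,C)$ to those of $(\Lambda G\Lambda^{-1},\Lambda q,C)$. Suppose that $G$ is block lower triangular, with positive definite diagonal blocks of norm at most $2h$. Then there is a rational $\Lambda$, equal to the identity on the last block, such that $\Lambda G\Lambda^{-1}$ is positive definite with norm at most $3h$.
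\end{lemma}
{\bf Proof}. The first assertion holds because $\Lambda$ commutes with $\Pi_C$. If there are $l$ blocks, multiply the $i$th by $\delta^{i-l}$. This multiplies the block $(i,j)$ of $G$ by $\delta^{i-j}$, so a small rational $\delta>0$ will do. \hfill$\Box$

\medskip
A \emph{rotor} is a pair of unconstrained coordinates, written as $\zeta\in\mathbb C$, with field $\omega\zeta+P$. Here $\omega\in\mathbb C$, and $P$ depends on other coordinates. From (\ref{sys}),
\begin{equation}\label{rot}
\zeta^{k+1}=p(\omega)\zeta^k-(\theta-\omega)P^k-P^{k+1/2},\qquad p(\omega)=1-(1+\theta)\omega+\omega^2.
\end{equation}
Uniformly for $0\le\mu\le2t^2$, as $t\to0$,
\begin{equation}\label{mod}
|p(\mu\pm{\rm i}t)|^2=1+\big((1+\theta)^2-2\big)t^2-2(1+\theta)\mu+{\rm O}(t^4).
\end{equation}

Let $0<h\le1/4$. A \emph{network} with input vector $v$ consists of coordinates $u_1,u_2,\dots\in\Re_+$, finitely many, called units. The field of $u_i$ is
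$$
h\big(u_i-\psi_i(v,u_1,\dots,u_{i-1})\big),
$$
where $\psi_i$ is a rational affine function. Define recursively the Lipschitz functions
$$
\bar\psi_i(v)=\psi_i(v,\phi_1(v),\dots,\phi_{i-1}(v)),\qquad \phi_i(v)=\big(\bar\psi_i(v)\big)_+ .
$$
A network follows a slowly varying input approximately, but it reproduces zeros exactly.

\begin{lemma}\label{track}
For each network there is a constant $M$ with the following property. Let $0<\kappa\le h/4$ and $u^0=\phi(v^0)$, and suppose that
\begin{equation}\label{slow}
\|v^{k+1/2}-v^k\|\le\kappa\|v^k\|,\qquad\|v^{k+1}-v^k\|\le\kappa\|v^k\|
\end{equation}
for all $k<k_1$. Then, whenever $m$ belongs to an iteration $k\le k_1$,
\begin{itemize}
\item[{\rm (i)}] $|u_i^m-\phi_i(v^k)|\le M\kappa\|v^k\|$;
\item[{\rm (ii)}] $u_i^m=0$ if $\bar\psi_i(v^k)<-M\kappa\|v^k\|$.
\end{itemize}
\end{lemma}
{\bf Proof}. Consider first one unit for which $\psi$ has a constant value $J$. An iteration sends $u\ge0$ to
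$$
u'=\big((1-h)u+hJ\big)_+,\qquad u''=\big((1-\theta)u+(\theta-h)u'+hJ\big)_+ .
$$
If $J\ge0$, then $u''-J=p(h)(u-J)$. If $J<0$ and $u'>0$, then $u''\le p(h)u$. If $J<0$ and $u'=0$, then $hJ\le-(1-h)u$ and $u''\le hu$. Since $h\le p(h)\le1-h/2$, in all cases
$$
|u'-J_+|\le|u-J_+|,\qquad |u''-J_+|\le(1-h/2)|u-J_+|.
$$

We now argue by induction on $i$. By (\ref{slow}) and (i) for the earlier units, both values of $\psi_i$ used in an iteration $k<k_1$ are within ${\rm O}(\kappa\|v^k\|)$ of $\bar\psi_i(v^k)$. So is the first value used in iteration $k=k_1$. Hence $d_k=|u_i^k-\phi_i(v^k)|$ satisfies $d_0=0$ and
$$
d_{k+1}\le(1-h/2)d_k+M'\kappa\|v^k\|\qquad(k<k_1)
$$
for some constant $M'$. As $\|v^{k+1}\|\ge(1-h/4)\|v^k\|$, we get $d_k\le(4M'/h)\kappa\|v^k\|$. Together with the estimate for $u'$ this proves (i).

Suppose that $\bar\psi_i(v^k)<0$. By (i) and (\ref{slow}), the numbers whose positive parts are $u_i^{k+1/2}$ and, for $k\ge1$, $u_i^k$ both equal $h\bar\psi_i(v^k)+{\rm O}(\kappa\|v^k\|)$. For $k=0$ we have $u_i^0=\phi_i(v^0)=0$. Enlarging $M$ gives (ii). \hfill$\Box$

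\medskip
Finally we recall counter machines \cite{Minsky}. Such a machine has finitely many states and finitely many counters with values in $\mathbb N$. Each state $i$ other than the halting state refers to a counter, whose number we denote by $[i]$. An \emph{increment} state adds one to that counter and passes to a state $i^+$. A \emph{test} state passes to $i^0$ if the counter is zero, and otherwise subtracts one and passes to $i^-$. The input $e\in\mathbb N$ is placed in the first counter. Counter machines simulate Turing machines. In particular there is a counter machine $\mathcal U$ that halts on input $e$ exactly when the $e$th Turing machine halts on the empty tape.

\begin{lemma}\label{cm}
For each counter machine there are integer matrices $W_0,\dots,W_3$ with the following property. Encode a configuration as $(s,r,0)$, where $s$ is the unit vector of the state and $r$ lists the counters. Let $\xi_0$ encode the initial configuration and put
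\begin{equation}\label{xi}
\xi_n=(W_{n\bmod4}\,\xi_{n-1})_+ .
\end{equation}
Then $\xi_{4l}$ encodes the configuration after $l$ instructions. If the machine has halted after fewer than $l$ instructions, the $s$-part of $\xi_{4l}$ is zero.
\end{lemma}
{\bf Proof}. The third group of coordinates, $o$, is indexed by the test states. Let $W_1(s,r,o)=(s,r,(s_i-r_{[i]})_i)$. After positive parts are taken, $o_i=1$ if the state is $i$ and its counter is zero, and $o_i=0$ otherwise. Let $W_2(s,r,o)=(s',r',0)$, where, with ${\bf e}$ denoting unit vectors,
$$
s'=\sum_{\rm incr}s_i{\bf e}_{i^+}+\sum_{\rm test}\big(o_i{\bf e}_{i^0}+(s_i-o_i){\bf e}_{i^-}\big),\qquad
r'=r+\sum_{\rm incr}s_i{\bf e}_{[i]}-\sum_{\rm test}(s_i-o_i){\bf e}_{[i]}.
$$
Take $W_3=W_0=I$. \hfill$\Box$

\section{Computation along a convergent run}

Recursion (\ref{xi}) is positively homogeneous, so a configuration may be stored at any positive scale. We pass it around a ring of four registers and let it shrink rapidly. A slowly decaying rotor serves as a clock and erases the registers in turn, by pressing them against their bounds. Clocked registers were used by Branicky \cite{Bra} to simulate maps by differential equations. What makes the simulation exact here is that a rational clock signal is either zero or much larger than the data.

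\begin{proposition}\label{comp}
Let $\theta\in[0,1]$, let $h\in(0,1/4]$ be rational, and fix a counter machine with one marked state. There are a system $(G,0,C)$ satisfying all hypotheses of Lemma \ref{scale}, a coordinate $\chi\in\Re_+$ of this system, and a computable sequence of rational starting points $w^0(e)$, $e\in\mathbb N$, such that:
\begin{itemize}
\item[{\rm (a)}] $0\le\chi^m\le1$ and $\|w^m\|\le B\varrho^m$, with $B$ and $\varrho<1$ independent of $e$.
\item[{\rm (b)}] There are an integer $T$ and disjoint sets $J_0,J_1,\dots$, each of at most $T$ consecutive iterations and all independent of $e$, outside which $\chi$ vanishes. If the machine with input $e$ is in the marked state after exactly $l$ instructions, then $\chi^k>0$ for some $k\in J_l$. Otherwise $\chi$ vanishes throughout the iterations in $J_l$.
\end{itemize}
\end{proposition}
{\bf Proof}. \emph{Step 1: the clock.} Take a rotor $\zeta$ with field $(2t^2-{\rm i}t)\zeta$ and $\zeta^0=1$, where $t>0$ is small and rational. By (\ref{rot}) and (\ref{mod}), $\zeta^k=\lambda^k$ with $|\lambda|<1$ and $\arg\lambda=\pi\alpha/2$, where $\alpha>0$ tends to zero with $t$. Attach a network of four \emph{gates} $c_0,\dots,c_3$ with fields
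$$
h\big(c_j+{\rm Re}({\rm i}^{-j}\zeta)\big)
$$
and initial values $(0,0,1,0)$. In what follows $n$ is an integer and $j=n\bmod4$. We have ${\rm Re}({\rm i}^{-j}\zeta^k)=|\zeta^k|\cos\frac\pi2(k\alpha-n)$. By Lemma \ref{track} with $\kappa=3t$, we can fix $t\le h$ so small that $\alpha\le1/20$ and
\begin{equation}\label{gate}
\begin{array}{ll}
c_j^k=c_j^{k+1/2}=0&\mbox{if }|k\alpha-n|\le0.9,\\[3pt]
c_j^k>0,\ c_j^{k+1/2}>0&\mbox{if }1.1\le|k\alpha-n|\le2.9 .
\end{array}
\end{equation}
Let $\Delta\ge2$ be a common denominator of $\theta$, $h$, $t$ and $2t^2$. By induction, all coordinates of the clock and the gates at time $m$ lie in $\Delta^{-2m}\mathbb Z$. Hence, at every time,
\begin{equation}\label{gap}
c_j^m=0\qquad\mbox{or}\qquad c_j^m\ge\Delta^{-2m}.
\end{equation}

\emph{Step 2: the registers.} Put $T=\lceil3/\alpha\rceil$ and $\overline W=\max_j\|W_j\|$. Choose positive rationals $\nu$ and $\varepsilon$ with
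\begin{equation}\label{eps}
\nu\le\min\{h,\alpha/10\},\qquad\varepsilon\overline W\le\nu/2,\qquad2T\varepsilon\overline W\le\Delta^{-2/\alpha}.
\end{equation}
Add four nonnegative vectors $u_0,\dots,u_3$, indexed modulo $4$, with fields
$$
\nu u_j-\varepsilon W_ju_{j-1}+c_j{\bf 1}.
$$
The matrix $G$ is block lower triangular with respect to clock, gates and registers. Its diagonal blocks are positive definite with norm at most $2h$. Start with $u_1^0=u_2^0=u_3^0=0$ and $u_0^0=\xi_0$, where $\xi_0$ is the encoded initial configuration multiplied by a positive rational number, chosen computably so that
\begin{equation}\label{small}
\|\xi_0\|\le\tfrac13\Delta^{-1-4/\alpha}.
\end{equation}

Define the \emph{ideal orbit} of the registers as follows: in each half step the term $c_j{\bf 1}$ is omitted, and the new value of $u_j$ is replaced by zero if the omitted term is positive. We analyze this orbit first and show in Step 5 that it is the true one.

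\emph{Step 3: the contents of the registers.} Let $I_n=\{k\ge0:|k\alpha-n|<1.2\}$. This window has at most $T$ elements and is empty for $n<-1$. By (\ref{gate}), $u_j$ vanishes in every iteration outside the windows $I_n$ with $n\equiv j$. For $n\ge1$ it also vanishes at the first index of $I_n$. On $I_{-1}$ we have $u_3=0$, because $u_3^0=0$ and $u_2=0$ there. The only window of $u_{j-1}$ that meets $I_n$ is $I_{n-1}$.

Define scalars $\beta_n^m\ge0$, equal to zero outside the iterations in $I_n$, as follows. Put $\beta_{-1}=0$. For $n\ge0$, let $\beta_n$ on $I_n$ be the ideal orbit of one nonnegative coordinate with field $\nu\beta_n-\varepsilon\beta_{n-1}+c_j$, started at $1$ if $n=0$ and at $0$ otherwise. We claim that
\begin{equation}\label{content}
u_j^m=\beta_n^m\,\xi_n\qquad\mbox{during the iterations in }I_n,\ n\ge0.
\end{equation}
This is clear for $n=0$. If it holds for $n-1$, then during $I_n$ the $i$th coordinate of $u_j$ starts at zero and is fed with $\varepsilon\beta^m_{n-1}(W_j\xi_{n-1})_i$. If $(W_j\xi_{n-1})_i\le0$, it stays at zero. Otherwise it equals $\beta_n^m(W_j\xi_{n-1})_i$, by homogeneity. This proves (\ref{content}).

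\emph{Step 4: the contents are not lost.} We show that
\begin{equation}\label{pos}
\beta_n^k>0\qquad\mbox{if }n\ge0\mbox{ and }n\le k\alpha\le n+0.9.
\end{equation}
For $|k\alpha-n|\le0.9$ the gate $c_j$ is zero and the first projection in (\ref{sys}) is inactive. Since $p(\nu)\ge1-2\nu$, this gives
\begin{equation}\label{low}
\beta_n^{k+1}\ge(1-2\nu)\beta_n^k+\varepsilon\big(\beta_{n-1}^{k+1/2}-\nu\beta_{n-1}^k\big),
\end{equation}
which settles $n=0$. For $n\ge1$ choose $k_0$ with $n-0.7\le k_0\alpha\le n-0.6$. By induction, $A=\beta_{n-1}^{k_0}>0$. The window $I_{n-2}$ ends before $k_0$, so $\beta_{n-1}$ is no longer fed. Therefore $\beta_{n-1}^m\le A$ for $m\ge k_0$, and $\beta_{n-1}^{k_0+1/2}=(1-\nu)A$. Now (\ref{low}) yields
$$
\beta_n^{k_0+l}\ge\varepsilon A(1-3\nu l)\qquad\mbox{for }l\ge1,\ (k_0+l)\alpha\le n+0.9.
$$
Here $l\le1.6/\alpha$, so $3\nu l<1/2$, and (\ref{pos}) follows.

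\emph{Step 5: the ideal orbit is the true orbit.} Within one iteration $\beta_n$ increases by at most $2\varepsilon\max_m\beta_{n-1}^m$. Hence $\beta_n^m\le(2T\varepsilon)^n$. During $I_n$ we have $m\alpha<n+2$, so (\ref{eps}), (\ref{small}) and (\ref{content}) give
\begin{equation}\label{tiny}
\|u_j^m\|\le\Delta^{-2n/\alpha}\|\xi_0\|\le\tfrac13\Delta^{-2m-1}.
\end{equation}
Consider either half step of iteration $k$. Without the gate term, the vector projected to obtain the new $u_j$ has norm at most $\Delta^{-2k-1}$. By (\ref{gap}), a positive gate is at least this large, so the projection returns zero. Thus the ideal orbit satisfies (\ref{sys}).

Let $\chi$ be the coordinate of $u_0$ belonging to the marked state, and put $J_l=I_{4l}$. Assertion (a) follows from $|\lambda|<1$, Lemma \ref{track} and (\ref{tiny}). Assertion (b) follows from Lemma \ref{cm}, (\ref{content}) and (\ref{pos}). \hfill$\Box$

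\medskip
Our first main result needs no restriction on the parameters.

\begin{theorem}\label{active}
Let $\sigma$, $\hat s$, $\tau$ and $\eta_0>0$ be given. There are a problem (\ref{P}) with rational data, sign constraints only (among them $x_1\ge0$), Lipschitz constant at most $\eta_0$ and saddle point $0$, and a computable sequence of rational starting points $z^0(e)$, with the following properties.
\begin{itemize}
\item[{\rm (a)}] The iterates satisfy $\|z^k\|\le B\varrho^k$, with $B$ and $\varrho<1$ independent of $e$.
\item[{\rm (b)}] $x_1^k>0$ for some $k$ if and only if the $e$th Turing machine halts.
\item[{\rm (c)}] For every $e$ we have $x_1^k=0$ from some index on, but no computable function of $e$ bounds that index.
\end{itemize}
There is a second such problem, also satisfying {\rm (a)}, for which the set $\{e:x_1^k=0\mbox{ for all large }k\}$ is $\Sigma_2^0$-complete.
\end{theorem}
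{\bf Proof}. Take $h\le\min\{1/4,\gamma\eta_0/3\}$. Apply Proposition \ref{comp} to $\mathcal U$ with the halting state marked, then apply Lemmas \ref{scale} and \ref{sym}. Let $x_1$ be the coordinate corresponding to $\chi$. This gives (a) and (b), and $x_1$ is nonzero in at most one set $J_l$. A computable bound in (c) would let us decide (b) by running the method.

For the last assertion, use a machine that enumerates the $e$th recursively enumerable set and visits the marked state once for each new element. Then $x_1^k$ is eventually zero exactly when that set is finite. The indices of finite sets form a $\Sigma^0_2$-complete set \cite{Soare}. \hfill$\Box$

\begin{remark}
Theorem \ref{active} covers the extragradient method and projected gradient descent-ascent with arbitrarily small steps. It marks a limit for the theory of finite identification; see \cite{DILY} for recent positive results. The constraint $x_1\ge0$ is active at the solution with zero multiplier. For such a constraint, strong convexity-concavity and a known linear rate give no computable identification time.
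\end{remark}

\section{Undecidability of termination}

From now on we assume (\ref{thr}). By (\ref{mod}), a rotor can then grow although its matrix is positive definite. We use two such rotors to build a switch. The first keeps the iterates away from the solution. The second rests at zero until it receives a signal, of any size. It then overtakes the first and turns on a damping that brings both to zero.

\begin{proposition}\label{switch}
Let $h\in(0,1/4]$ be rational and let $T\in\mathbb N$. There are a system $(G,q,C)$ consisting of two rotors $a,b$ and a network, a rational starting point, and a rational $g>0$ with the following properties. The matrix $G$ is positive definite, $\|G\|\le2h$, and $\langle q,\cdot\rangle\ge0$ on $C$. Suppose that $-g^2\chi^m$ is added to the field of $b$, where $0\le\chi^m\le1$ and $\chi$ vanishes outside $T$ consecutive iterations. Then:
\begin{itemize}
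\item[{\rm (a)}] the orbit is bounded by a constant independent of $\chi$;
\item[{\rm (b)}] if $\chi$ is identically zero, then $|a^k|\ge1$ for all $k$;
\item[{\rm (c)}] otherwise the orbit converges linearly to zero.
\end{itemize}
\end{proposition}
{\bf Proof}. \emph{Step 1: the network.} Write $v=(a,b)\in\mathbb C^2=\Re^4$ and $\rho(v)=|b|/\|v\|$. Let $\Gamma(v)\in[0,3]$ be a continuous function of $\rho(v)$ that equals $0$ for $\rho\le1/4$ and $3$ for $\rho\ge1/2$. Put $\delta=10^{-5}$.

Consider the functions obtained from rational linear forms in $v$ by rational linear combinations, maxima and minima. They include $\|v\|_1$, so they can approximate arbitrary values at any two points of the unit sphere, antipodal or not. By the lattice form of the Stone--Weierstrass theorem they are dense in the continuous functions on the sphere. By homogeneity there are four of them, $\Phi_1,\dots,\Phi_4$, with $|\Phi_i(v)-\Gamma(v)v_i|\le\delta\|v\|$. Define
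\begin{equation}\label{dead}
\Psi^0_i(v)=\big(\Phi_i(v)-2\delta\|v\|_1\big)_+-\big(-\Phi_i(v)-2\delta\|v\|_1\big)_+ .
\end{equation}
Then $\|\Psi^0(v)-\Gamma(v)v\|\le10\delta\|v\|$. When $\rho(v)\le1/4$, both arguments in (\ref{dead}) are at most $-\delta\|v\|$.

Let $S(a)$ be obtained by applying $r\mapsto(r-2)_+-(-r-2)_+$ to the two real coordinates of $a$. We have $|S(a)|\le|a|$ and $|a-S(a)|\le2\sqrt2$, and
\begin{equation}\label{S}
\langle a,S(a)\rangle\ge0,\qquad S(a)=0\ \mbox{ if }|a|\le2,\qquad\langle a,S(a)\rangle\ge\tfrac12|a|^2\ \mbox{ if }|a|\ge6.
\end{equation}
Put $\Psi(v)=\Psi^0(v)+(a+4S(a),0)$. Using $r=r_+-(-r)_+$ and $\max\{r,r'\}=r+(r'-r)_+$, we obtain a network $u$ and a rational matrix $E$ with $\Psi=E\phi$. We arrange that the $b$-component of $Eu$ involves only units representing the outer positive parts in (\ref{dead}). The only nonzero constant terms of the $\psi_i$ are the numbers $-2$ in $S$. Hence $\phi(0)=0$, and the constant terms of the fields are nonnegative.

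\emph{Step 2: the rotors.} Let $t>0$ be a small rational, unrelated to the one in Section 3, and put $g=t^4$. The constants in the ${\rm O}$-terms below do not depend on $t$, $k$ or $\chi$. By (\ref{thr}), (\ref{mod}) and continuity, there is a rational $\mu\in(0,2t^2)$ such that $\omega=\mu+{\rm i}t$ and $\lambda=p(\omega)$ satisfy
$$
\big||\lambda|^2-1-4g\big|\le gt,\qquad\mu=\frac{(1+\theta)^2-2}{2(1+\theta)}\,t^2+{\rm O}(t^4).
$$
Give $v$ the field $\omega v+\frac{g}{1+\theta}Eu$, and start from $v^0=(1,0)$ and $u^0=\phi(v^0)$.

To obtain the required matrix, rescale the units as in Lemma \ref{scale}. First rescale them, independently of $t$, so that their triangular matrix is within $h/2$ of $hI$. Then multiply all of them by $t^2$. Both couplings between $v$ and $u$ are now ${\rm O}(t^2)$. Thus $\|G\|\le2h$ for small $t$, and the quadratic form of $G$ is at least
$$
\mu\|v\|^2+\tfrac h2\|u\|^2-{\rm O}(t^2)\|u\|\|v\|.
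$$
This is positive definite because $t^4/\mu\to0$. The rescaling does not affect $v$, and we study the orbit in the original coordinates.

\emph{Step 3: one iteration.} Suppose that, in every iteration up to and including $k$, either $\chi$ vanishes or $v$ has norm at least one at the start. Step 4 will show that this is always so. If (\ref{slow}) holds with $\kappa=3t$ before iteration $k$, then Lemma \ref{track} gives $Eu^m=\Psi(v^k)+{\rm O}(t)\|v^k\|$ for both indices $m$ of that iteration. By (\ref{rot}),
$$
v^{k+1/2}=(1-\omega)v^k+{\rm O}(g)\|v^k\|,\qquad v^{k+1}=\lambda v^k-g\Psi(v^k)+{\rm O}(gt)\|v^k\|.
$$
For small $t$ these imply (\ref{slow}) at $k$, so the induction continues. With $\Gamma_k=\Gamma(v^k)$, we obtain
\begin{eqnarray}
|a^{k+1}|^2&=&|a^k|^2+2g\big[(1-\Gamma_k)|a^k|^2-4\langle a^k,S(a^k)\rangle+\epsilon_k\big],\label{a}\\
|b^{k+1}|^2&=&|b^k|^2+2g\big[(2-\Gamma_k)|b^k|^2+\epsilon_k'\big],\label{b}
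\end{eqnarray}
where $|\epsilon_k|,|\epsilon'_k|\le10^{-3}\|v^k\|^2$. If $\rho(v^k)\le1/4$ and $3Mt<\delta$, then Lemma \ref{track}(ii) shows that the network does not act on $b$ at all. In that case
\begin{equation}\label{exact}
b^{k+1}=\lambda b^k+g^2\big[(\theta-\omega)\chi^k+\chi^{k+1/2}\big].
\end{equation}

\emph{Step 4: up to the end of the signal.} We claim that
$$
1\le|a^k|\le7,\qquad|b^k|\le3Tg^2
$$
until the $T$ iterations carrying $\chi$ have been completed, and for all $k$ if $\chi\equiv0$. Indeed, these bounds imply $\rho(v^k)\le1/4$, so $\Gamma_k=0$. By (\ref{S}) and (\ref{a}), $|a|$ increases when it is at most $2$, decreases when it is at least $6$, and always changes by ${\rm O}(g)$. The bound on $b$ follows from (\ref{exact}), since $b$ is zero before the signal. This proves the claim, and with it (b).

Now let $\chi\not\equiv0$. At the end of the signal, $b/g^2$ is a combination of the numbers $\chi^m\ge0$ with coefficients $\lambda^l$ and $\lambda^l(\theta-\omega)$, where $0\le l<T$. For small $t$ all these coefficients have positive real part. Hence $b\ne0$ at that time.

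\emph{Step 5: after the signal.} Whenever $\rho(v^k)\le3/4$, we have
$$
|b^{k+1}|^2\ge\big(1+2g(1.98-\Gamma_k)\big)|b^k|^2,\qquad|a^{k+1}|^2\le\big(1+2g(1.02-\Gamma_k)\big)|a^k|^2 .
$$
The first inequality follows from (\ref{exact}) if $\rho\le1/4$, and from (\ref{b}) otherwise. The second follows from (\ref{a}). Thus $|b|/|a|$ grows by at least a fixed factor in each such iteration. Since $\rho$ changes by ${\rm O}(t)$ per iteration, it reaches $[1/2,1]$ and never leaves this interval again. From then on $\Gamma_k=3$, and adding (\ref{a}) and (\ref{b}) gives
$$
\|v^{k+1}\|^2\le(1-g)\|v^k\|^2.
$$
Before that time $\|v^k\|^2\le\frac43|a^k|^2$, and (\ref{a}) keeps $|a^k|\le7$. So $\|v^k\|\le9$ for all $k$. By Lemma \ref{track} and $\phi(0)=0$, we have $\|u^m\|={\rm O}(\|v^k\|)$ in iteration $k$. This proves (a) and (c). \hfill$\Box$

\medskip
We now connect the two constructions.

\begin{theorem}\label{fixed}
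Let $\sigma$, $\hat s$, $\tau$ satisfy (\ref{thr}), and let $\eta_0>0$. There are one problem (\ref{P}) with rational data, compact boxes, Lipschitz constant at most $\eta_0$ and saddle point $0$, and a computable sequence of rational starting points $z^0(e)$, such that:
\begin{itemize}
\item[{\rm (a)}] if the $e$th Turing machine halts, then $z^k$ converges linearly to $0$;
\item[{\rm (b)}] otherwise $\|z^k\|\ge1$ for all $k$.
\end{itemize}
\end{theorem}
{\bf Proof}. Take a rational $h\le\min\{1/100,\gamma\eta_0/4\}$. Apply Proposition \ref{comp} to $\mathcal U$ with the halting state marked. The coordinate $\chi$ is nonzero in exactly one set $J_l$ if the machine halts, and is identically zero otherwise. Use it as the signal in Proposition \ref{switch}, with the same $T$.

The joint matrix is block lower triangular, with the switch as its last block. Lemma \ref{scale} makes it positive definite with norm at most $3h$, without changing $a$. All the orbits considered, half steps included, lie in one rational cube centered at the origin. Intersecting $C$ with this cube does not change them. Lemma \ref{sym} completes the proof. \hfill$\Box$

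\medskip
The starting points in Theorem \ref{fixed} are special; for instance, they satisfy $x=y$. The next theorem moves the input $e$ into the objective function, so that a large set of starting points gives the same answer.

\begin{theorem}\label{robust}
Let $\sigma$, $\hat s$, $\tau$ satisfy (\ref{thr}), and let $\eta_0>0$. There are a compact rational box $Z=X\times Y$, a sub-box $U$ with ${\rm vol}\,U={\rm vol}\,Z/16>0$, and a computable sequence of rational quadratic functions $K_e$ with the following properties. The $K_e$ are strongly convex-concave with a common modulus, have Lipschitz constant at most $\eta_0$, and have saddle point $0$ on $Z$. For every $z^0\in U$, the iterates for $K_e$ satisfy {\rm (a)} and {\rm (b)} of Theorem \ref{fixed}.
\end{theorem}
{\bf Proof}. Let $(G,q,C)$ and $w^0(e)$ be the system and the starting points from the previous proof. Choose $\mu_0\in(0,h]$ with $G_s\succeq\mu_0I$, and let $\underline w$ be the lower corner of $C$. Add two coordinates $\ell_1\in[0,L_1]$ and $\ell_2\in[0,L_2]$, and give $w$, $\ell_1$ and $\ell_2$ the fields
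$$
Gw+q+\ell_1d+\delta\ell_2{\bf 1},\qquad h\ell_1+\tfrac57L_1-\delta\ell_2,\qquad h\ell_2+\tfrac57L_2 .
$$
Only the vector $d$ will depend on $e$. The first iteration will erase the starting point, and the second will load $w^0(e)$.

We use the following observation. Suppose that a coordinate $\ell\in[0,L]$ starts in $[\frac34L,L]$ and has a field within $L/1000$ of $h\ell+\frac57L$. Since $h\le1/100$, the first half step gives a value between $L/40$ and $\ell-0.713L$. The second half step gives $0$, because $0.713(1+\theta)>1$.

\emph{Loading.} Start the enlarged system at $(\underline w,L_1,0)$. Then $\ell_2$ stays at zero, while $\ell_1$ moves to $L'=(\frac27-h)L_1$ and then to zero, where it stays. After one iteration $w$ equals $\Pi_C(H(d)-L'd)$, where
$$
H(d)=(1-\theta)\underline w-q+(\theta I-G)\,\Pi_C(\underline w-G\underline w-q-L_1d).
$$
The map $H$ is continuous and is bounded independently of $L_1$. By Brouwer's theorem, the equation $d=(H(d)-w^0(e))/L'$ has a solution, and all solutions are ${\rm O}(1/L_1)$ uniformly in $e$. The solution set is a finite union of rational polyhedra, so a rational solution can be computed. With this $d$, one iteration leads to $(w^0(e),0,0)$. From there on, $w$ follows its old orbit.

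Fix $L_1\ge1$ so large, and $\delta>0$ so small, that the enlarged matrix is within $\mu_0/2$ of ${\rm diag}(G,h,h)$ for all $e$. It is then positive definite with modulus $\mu_0/2$ and has norm at most $4h$. Let $K_e$ and $Z$ be given by Lemma \ref{sym}.

\emph{Erasing.} Let $\ell_2^x$ and $\ell_2^y$ be the two copies of $\ell_2$, and let $U$ be the part of $Z$ in which both are at least $\frac34L_2$. By (\ref{F}), in each of the two blocks, the components of $\gamma F$ belonging to $w$, $\ell_1$ and $\ell_2$ are
$$
\tfrac\delta2(\ell_2^x+\ell_2^y){\bf 1}+{\rm O}(1),\qquad-\tfrac\delta2(\ell_2^x+\ell_2^y)+{\rm O}(1),\qquad h\ell_2+\tfrac57L_2+{\rm O}(1).
$$
The ${\rm O}(1)$ terms are bounded on $Z$ independently of $L_2$ and $e$. Take $L_2$ large and $z^0\in U$. By the observation above, both copies of $\ell_2$ are at least $L_2/40$ after the first half step and vanish after the second. The second half step therefore sends both copies of $w$ to $\underline w$ and both copies of $\ell_1$ to $L_1$. Hence
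$$
x^1=y^1=(\underline w,L_1,0),\qquad x^2=y^2=(w^0(e),0,0).
$$
As $\|z^0\|\ge1$ and $\|z^1\|\ge1$, the conclusion follows from Theorem \ref{fixed}. \hfill$\Box$

\begin{corollary}\label{cor}
Under (\ref{thr}), for every $\eta_0>0$ there are a dimension $N$ and a number ${\rm tol}_0>0$ such that the following holds for each fixed rational ${\rm tol}\in(0,{\rm tol}_0)$. Given a rational problem (\ref{P}) on compact boxes in $\Re^N$ with Lipschitz constant at most $\eta_0$, and a rational starting point, it is undecidable whether Algorithm \ref{alg} stops. On the instances where it stops, the number of iterations is not bounded by any computable function of the input.
\end{corollary}
{\bf Proof}. Use the instances of Theorem \ref{robust}, and let $\bar\mu$ be their common modulus of strong monotonicity. We recall the error bound of \cite{Pang}. The projection inequality defining $R(z)$ and the optimality of $0$ give $\langle F(z)-F(0)-R(z),z-R(z)\rangle\le0$, whence
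\begin{equation}\label{eb}
\bar\mu\|z\|\le(1+\eta_0)\|R(z)\|.
\end{equation}
With ${\rm tol}_0=\bar\mu/(1+\eta_0)$, the algorithm stops on $K_e$ exactly when the $e$th Turing machine halts. A computable bound on the length of terminating runs would decide this. \hfill$\Box$

\begin{remark}
Two comments on the scope of these results are in order.
\begin{itemize}
\item[a)] With the parameters of Example \ref{ex2}, the instances satisfy every hypothesis of \cite{DWZ}. The majorization inequalities hold because $\eta_0\le\hat s$, and metric subregularity of $R$ is (\ref{eb}).
\item[b)] On unbounded boxes the two outcomes can be exchanged. Replace the switch by the single rotor $b$, with field $\omega b-g^2\chi$ and $b^0=0$. If the machine never halts, the run converges linearly. If it halts, then $b$ becomes nonzero as in Step 4 of Proposition \ref{switch}, and $|\lambda|>1$ gives $\|z^k\|\to\infty$. So neither the rational instances on which mspACM converges to the saddle point nor the remaining ones can be enumerated by an algorithm.
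\end{itemize}
\end{remark}

\section{Some concluding remarks}

The second subproblem of mspACM has two quadratic terms with different centers. When $\sqrt2\,\sigma\hat s>\tau$, this lets the method amplify a signal on a strongly convex-concave problem, while its projections carry out the logic of a counter machine. As a result, no computable condition on the problem and the starting point is both necessary and sufficient for success. The logic needs no majorization, which is why Theorem \ref{active} also applies to the extragradient method.

The results have two limits. First, they concern exact arithmetic. Theorem \ref{robust} tolerates large changes of the starting point, but we claim no stability under rounding or under perturbation of the coefficients. Second, the starting point, or a box of starting points, is prescribed. We have not settled whether one can decide that mspACM converges from \emph{every} point of $Z$; this would require control of all orbits off the diagonal $x=y$. It is also open whether Theorem \ref{active} holds for bilinear $K$, that is, for linear programs. Our one-way couplings rely on the positive definite diagonal blocks in Lemma \ref{scale}.

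\end{document}
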